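# A short convergence proof for the block product iteration for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao, Zhang and Zhu proved that their block product (BP) iteration converges whenever $\alpha\neq0$ and $\beta>\frac12\lambda_{\max}(BA^{-1}B^T)$. Here the blocks $A$ and $D$ of the saddle point matrix are symmetric positive definite and symmetric positive semi-definite, respectively, and $B$ has full row rank. A simpler proof is given under the same hypotheses. The coefficient matrix and the preconditioner have a common left factor, and cancelling it expresses every nonzero eigenvalue of the iteration matrix as a scalar quotient of modulus less than one. Neither the inverse of the preconditioner nor the iteration matrix is computed, and no matrix norm is used. The same quotient gives the quasi-optimal parameter and an interval containing the spectrum of the preconditioned matrix.

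*Key words:* saddle point problems, block product preconditioner, Schur complement, convergence, spectral properties

*MSC:* 65F10, 65F08

## 1. Introduction

We study the saddle point system

$$\mathcal Au\equiv\begin{bmatrix}A&B^T\\-B&D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv b. \tag{1.1}$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ has rank $m$, and $D\in\mathbb R^{m\times m}$ is symmetric positive semi-definite. The matrix

$$S:=BA^{-1}B^T$$

is then symmetric positive definite, with eigenvalues $\eta_1\ge\dots\ge\eta_m>0$. Systems of this kind occur in incompressible flow, constrained optimization and least squares problems; see the survey [3].

The available solvers include Uzawa methods [6], approximate block factorizations [1, 5], block triangular splittings [2], and relaxed forms of the Hermitian and skew-Hermitian splitting (HSS) [4, 10]. By modifying the simplified HSS preconditioner of Cao, Ren and Shi [4], Liao, Zhang and Zhu [8] obtained the BP preconditioner

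$$\mathscr P=\begin{bmatrix}A&0\\-B&I\end{bmatrix}\begin{bmatrix}I&\frac1\alpha B^T\\0&\beta I+D\end{bmatrix}, \tag{1.2}$$

with real parameters $\alpha\ne0$ and $\beta>0$. Their main result [8, Theorem 3.2] states that the associated iteration converges if $\beta>\eta_1/2$. Their proof is the only one of this theorem known to us. It splits $\mathscr P$ into four factors, multiplies out the inverse, multiplies out the iteration matrix, and bounds the spectral radius of one block by a product of two spectral norms.

The closest other arguments concern different preconditioners. For a relaxed HSS preconditioner with $D=0$, Salkuyeh and Masoudi [10, Theorem 1] use a Rayleigh quotient in place of norms, but they too first compute the inverse and the preconditioned matrix. For the method of [1] with exact solves for $A$, Chen and Wu [5, Remark 2.2] reduce convergence to the Schur complement through a change of variables and a symmetrization.

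In this paper, the theorem of [8] is proved by cancelling the left factor of (1.2) from the eigenvalue equation and taking one inner product. The tools are classical. Comparing a preconditioner with the block LU factors of the coefficient matrix is the idea behind the notes of Murphy, Golub and Wathen [9] and Ipsen [7], and the final Rayleigh quotient step is of the kind used in [10]. Our contribution is the observation that together they make the inverse, the iteration matrix and the norm estimates in [8] unnecessary. No result from the cited papers is used in the proofs.

Section 2 identifies the common factor. Section 3 proves the convergence theorem and derives the quasi-optimal parameter. Section 4 treats the spectrum of the preconditioned matrix, Section 5 gives an example, and Section 6 concludes.

## 2. Block product preconditioner

For $\alpha\neq0$ and $\beta>0$, both factors in (1.2) are nonsingular. The BP iteration and its iteration matrix are

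$$u^{k+1}=u^k+\mathscr P^{-1}(b-\mathcal Au^k),\qquad \mathscr T=I-\mathscr P^{-1}\mathcal A. \tag{2.1}$$

The iteration converges from every initial vector exactly when the spectral radius $\rho(\mathscr T)$ is less than one.

The left factor of $\mathscr P$ is also a left factor of $\mathcal A$:

$$\mathcal A=\begin{bmatrix}A&0\\-B&I\end{bmatrix}\begin{bmatrix}I&A^{-1}B^T\\0&S+D\end{bmatrix}. \tag{2.2}$$

Indeed, the four blocks of the product are $A$, $B^T$, $-B$ and $-S+(S+D)=D$.

## 3. Convergence analysis of the BP iteration

The following is [8, Theorem 3.2].

**Theorem 3.1.** *Let $A$ be symmetric positive definite, $B$ have full row rank, and $D$ be symmetric positive semi-definite. If $\alpha\ne0$ and $\beta>\eta_1/2$, then $\rho(\mathscr T)<1$.*

*Proof.* Let $\lambda\neq0$ be an eigenvalue of $\mathscr T$, with eigenvector $u=(x^T,y^T)^T\in\mathbb C^{n+m}$. Then $\mathcal Au=(1-\lambda)\mathscr Pu$. Cancelling the common left factor of (1.2) and (2.2) gives

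$$\begin{bmatrix}I&A^{-1}B^T\\0&S+D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=(1-\lambda)\begin{bmatrix}I&\frac1\alpha B^T\\0&\beta I+D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}.$$

If $y=0$, the first row gives $\lambda x=0$, so $u=0$, which is impossible. We may therefore assume $y^*y=1$. Multiplying the second row by $y^*$ and solving for $\lambda$, we get

$$\lambda=\frac{\beta-y^*Sy}{\beta+y^*Dy}. \tag{3.1}$$

Since $0<y^*Sy\le\eta_1<2\beta$, the numerator has modulus less than $\beta$. The denominator is at least $\beta$. Hence $|\lambda|<1$. □

The derivation of (3.1) needs only $\alpha\ne0$ and $\beta>0$. It therefore also gives the rate bound and the quasi-optimal parameter of [8, (3.8) and Theorem 3.3].

**Theorem 3.2.** *Let $A,B,D$ be as in Theorem 3.1, $\alpha\neq0$ and $\beta>0$. Then*

$$\rho(\mathscr T)\le\sigma(\beta):=\max_{1\le i\le m}\left|1-\frac{\eta_i}{\beta}\right|=\max\left\{1-\frac{\eta_m}{\beta},\ \frac{\eta_1}{\beta}-1\right\}. \tag{3.2}$$

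*The unique minimizer of $\sigma$ on $(0,\infty)$ and the minimum value are*

$$\beta_{\rm qopt}=\frac{\eta_1+\eta_m}{2},\qquad \sigma(\beta_{\rm qopt})=\frac{\eta_1-\eta_m}{\eta_1+\eta_m}.$$

*Proof.* By (3.1) and $\eta_m\le y^*Sy\le\eta_1$, every nonzero eigenvalue of $\mathscr T$ satisfies

$$|\lambda|\le\left|1-\frac{y^*Sy}{\beta}\right|\le\sigma(\beta).$$

Of the two expressions in braces in (3.2), the first is strictly increasing in $\beta$ and the second is strictly decreasing. They agree at $\beta_{\rm qopt}$, where both have the stated value. □

**Remark 3.3.** The block $\frac1\alpha B^T$ enters the proof only in the case $y=0$, where it is multiplied by zero. This explains why the results do not depend on $\alpha$. Both theorems remain true if this block is replaced by any $n\times m$ matrix. The zero matrix gives the Uzawa iteration with Schur complement preconditioner $\beta I+D$; compare [2, 6].

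## 4. Spectral properties of the BP preconditioned matrix

This section records further consequences of the cancellation and is not needed for Theorem 3.1. The right factors in (1.2) and (2.2) are block upper triangular, so

$$\mathscr P^{-1}\mathcal A=\begin{bmatrix}I&*\\0&G\end{bmatrix},\qquad G=(\beta I+D)^{-1}(S+D), \tag{4.1}$$

where the block $*$ does not affect the eigenvalues.

**Theorem 4.1.** *Let $A,B,D$ be as in Theorem 3.1, $\alpha\neq0$ and $\beta>0$. Then $1$ is an eigenvalue of $\mathscr P^{-1}\mathcal A$ of algebraic multiplicity at least $n$. All eigenvalues are real and belong to*

$$\left[\min\left\{1,\frac{\eta_m}{\beta}\right\},\ \max\left\{1,\frac{\eta_1}{\beta}\right\}\right].$$

*For $\beta=\beta_{\rm qopt}$, this interval is*

$$\left[\frac{2\eta_m}{\eta_1+\eta_m},\ \frac{2\eta_1}{\eta_1+\eta_m}\right]. \tag{4.2}$$

*Proof.* The multiplicity follows from (4.1). Any eigenvalue other than $1$ has the form $1-\lambda$, with $\lambda$ as in (3.1). Put $s=y^*Sy\in[\eta_m,\eta_1]$ and $d=y^*Dy\ge0$. Then

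$$1-\lambda=\frac{\beta}{\beta+d}\cdot\frac s\beta+\frac d{\beta+d}\cdot1$$

is a convex combination of $s/\beta$ and $1$. The last assertion follows from $\eta_m\le\beta_{\rm qopt}\le\eta_1$. □

**Remark 4.2.** The interval (4.2) is that of [8, Theorem 4.1]. The choice $\beta=\beta_{\rm qopt}$ is implicit in the proof there, although the statement does not display it. Section 5 shows that (4.2) can fail for other values $\beta>\eta_1/2$.

Applying the standard convergence criterion for Richardson's iteration to $G$ gives the exact range of convergence. The case $D=0$ recovers [8, Corollary 3.4].

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, $\rho(\mathscr T)<1$ if and only if $2\beta>\lambda_{\max}(S-D)$. If $D=0$, then $\rho(\mathscr T)=\sigma(\beta)$, so $\beta_{\rm qopt}$ minimizes the spectral radius itself.*

*Proof.* Put $Q=\beta I+D$. The matrix $G$ is similar to the symmetric positive definite matrix $H=Q^{-1/2}(S+D)Q^{-1/2}$. By (4.1), $\rho(\mathscr T)<1$ holds exactly when $2I-H$ is positive definite. The matrix $2I-H$ is congruent to

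$$2Q-(S+D)=2\beta I-(S-D),$$

which proves the first claim. If $D=0$, then $G=S/\beta$, so the eigenvalues of $\mathscr T$ are $0$ and the numbers $1-\eta_i/\beta$. □

## 5. An example

Take $n=m=1$, $A=B=1$ and $D=d\ge0$, so that $\eta_1=\eta_m=1$. By (4.1), the eigenvalues of $\mathscr T$ are $0$ and $(\beta-1)/(\beta+d)$ for every $\alpha\neq0$.

**(1)** For $d=0$ and $\beta=\frac12$, we have $\rho(\mathscr T)=1$. The strict inequality in Theorem 3.1 therefore cannot be relaxed in general.

**(2)** For $d=1$, the iteration converges for every $\beta>0$. The condition $\beta>\eta_1/2$ is thus not always necessary when $D\ne0$.

**(3)** For $d=0$ and $\beta=2$, the matrix $\mathscr P^{-1}\mathcal A$ has the eigenvalue $\frac12$, whereas (4.2) is the single point $1$.

## 6. Conclusions

Under its original hypotheses, the convergence theorem for the BP iteration follows from the factorization (2.2) and one inner product. The resulting quotient (3.1) also gives the rate bound, the quasi-optimal parameter and an eigenvalue interval valid for all $\alpha\ne0$ and $\beta>0$. The cancellation relies on the exact block $A$ in (1.2). As in the theory of [8], inexact inner solves are not covered.
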